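# Comonotone improvement under model uncertainty: an exact criterion and sharp efficiency losses

Claude

*Autonomous unpublished manuscript*

**Keywords:** Uncertainty modelling; Comonotone improvement; Robust optimal insurance; Risk measure; Risk sharing

## Abstract

When the loss distribution is known, risk-averse parties lose nothing by using comonotone contracts, which exclude moral hazard. This fails when several probability models are considered. We determine what replaces it, for non-negative losses split into non-negative shares. For arbitrary families of models and prescribed comparison measures, every allocation of every loss is dominated in increasing convex order by a comonotone one if and only if this is true of the expected shares of zero-one losses. For $n$ agents and comparison measures generated from $m$ models by a non-negative matrix, the domination holds for all choices of models if and only if every cycle of length $\ell\le n$ in the matrix has product at least $\ell^{-\ell}$. We deduce the largest factor by which comonotonicity can increase worst-case risk when the agents share an uncertainty set. For law-invariant coherent risk measures, it is $m$ on a set of $m$ models and $(m+1)/2$ on their convex hull. For concave distortion risk measures on arbitrary convex sets, it is $(n+1)/2$, hence $3/2$ in insurance. For Conditional Value-at-Risk (CVaR) with the expected value premium and no premium cap, the exact factor is below $4/3$ on arbitrary uncertainty sets.

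## 1. Introduction

An insurance contract is *comonotone* when neither party gains from an increase in the loss. The restriction excludes moral hazard and makes many contract design problems tractable. Its usual justification is the comonotone improvement theorem of Landsberger and Meilijson (1994), extended by Ludkovski and Rüschendorf (2008): under one probability model, every allocation is dominated in convex order by a comonotone one.

Asimit, Bignozzi, Cheung, Hu, and Kim (2017) design contracts against $m$ candidate models, with both the buyer's risk and the premium evaluated in the worst case. The improvement theorem is then unavailable. They therefore work with two feasibility sets, one with and one without comonotonicity, and leave the choice between them to the nature of the risk. This raises a basic question. What remains of the improvement theorem under several models, and how much can the restriction cost?

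The earlier results that we know of rely on additional structure. Chateauneuf, Dana, and Tallon (2000) obtain comonotone optima under a common convex capacity. Strzalecki and Werner (2011) use agreement of conditional beliefs. Liebrich (2024) proves an improvement theorem for heterogeneous beliefs whose likelihood ratios take finitely many values, where the resulting allocation is comonotone only within the cells of a partition. Blier-Wong and Lauzier (2026) extend the theorem to constrained allocations under one model. Birghila, Boonen, and Ghossoub (2023) compute maxmin optimal contracts with and without the restriction. Bernard, Blier-Wong, and Lauzier (2026) solve a robust sharing problem with finitely many scenarios within the comonotone class.

The aim of this paper is to answer the question without assuming any relation between the models. Our main results, Theorems 3.1 and 3.2, give necessary and sufficient conditions for a comonotone improvement. One consequence is the following. For any models $P_1,\dots,P_m$ and any allocation $(Y_1,\dots,Y_n)$ of a loss $X$ into non-negative shares, there is a comonotone allocation $(f_1(X),\dots,f_n(X))$ with

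$$
\mathbf E_{P_j}\phi(f_i(X))\le \mathbf E_{P_j}\phi(Y_i)+\frac12\sum_{k\ne j}\mathbf E_{P_k}\phi(Y_i) \tag{1.1}
$$

for every agent $i$, model $j$ and non-decreasing convex $\phi$ with $\phi(0)=0$. The case $m=1$ is the classical theorem for non-negative shares. The constant $1/2$ cannot be reduced when $m,n\ge2$.

The proof sells the layers of the loss, from the bottom up, to the lowest bidder. Such a rule is familiar for distortion risk measures (Ludkovski & Young, 2009) and in marginal allocation (Fox, 1966). The new step is a state-by-state comparison of its cost with that of an arbitrary allocation under different measures.

Section 2 contains the background and Section 3 proves the improvement theorems. Section 4 finds the resulting efficiency losses, while Section 5 treats the CVaR problem of Asimit et al. (2017). Numerical values and conclusions are given in Sections 6 and 7.

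## 2. Background and problem definition

### 2.1. Optimal insurance and risk sharing

**Assumption 2.1.** There are $n\ge2$ agents. Losses and shares are measurable functions from a measurable space $(\Omega,\mathcal F)$ to $[0,\infty)$. A *model* is a probability measure on this space.

This assumption holds throughout. An *allocation* of a loss $X$ is a vector of shares $(Y_1,\dots,Y_n)$ with sum $X$. The comonotone allocations are $(f_1(X),\dots,f_n(X))$, where $f$ belongs to

$$
\mathcal C^{co}_n=\Big\{f \;\Big|\; f_i:[0,\infty)\to[0,\infty)\text{ is non-decreasing},\ \sum_i f_i(x)=x\Big\}.
$$

Each $f_i$ is 1-Lipschitz, so this set is convex and compact under locally uniform convergence. An insurance contract with indemnity $0\le R\le X$ is the two-agent allocation $(X-R,R)$.

A *distortion risk measure* is

$$
\rho_g(Y;P)=\int_0^\infty g\big(P(Y>y)\big)\,dy,
$$

where $g:[0,1]\to[0,1]$ is non-decreasing with $g(0)=0$ and $g(1)=1$. **We always assume that $g$ is concave.** Then $\rho_g$ is subadditive and positively homogeneous in $Y$, and concave in $P$. A change of variables gives

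$$
\rho_g(f_i(X);P)=\int_0^\infty g\big(P(X>t)\big)f_i'(t)\,dt. \tag{2.1}
$$

This is affine in $f$. It is also lower semicontinuous, since the integral over each bounded interval is continuous in $f$. A *coherent risk measure* means a supremum of distortion risk measures, which is Kusuoka's (2001) representation of the law-invariant coherent class.

Given a non-empty uncertainty set $\mathcal S$ of models and risk measures $\rho_1,\dots,\rho_n$, put $\bar\rho_i(Y)=\sup_{P\in\mathcal S}\rho_i(Y;P)$ and

$$
V=\inf_{\text{allocations }Y}\sum_i\bar\rho_i(Y_i),\qquad V^{co}=\inf_{f\in\mathcal C^{co}_n}\sum_i\bar\rho_i(f_i(X)).
$$

The *price of comonotonicity* of a class of problems is the supremum of $V^{co}/V$ over its members with $0<V<\infty$.

### 2.2. Comparing losses under different measures

For finite measures $P$ and $Q$, write $(Z,P)\preceq(Y,Q)$ if

$$
\int\phi(Z)\,dP\le\int\phi(Y)\,dQ
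$$

for every non-decreasing convex $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Infinite values are allowed. Each such $\phi$ is a positive mixture of the functions $(y-d)_+$ with $d\ge0$, so it suffices to test these.

**Lemma 2.1.** *Let $\rho$ be coherent, let $P$ be a model and suppose that $(Z,P)\preceq(Y,Q)$.*

*(i) If $Q=CP'$ for a model $P'$ and $C\ge1$, then $\rho(Z;P)\le C\rho(Y;P')$.*

*(ii) If $Q\le P_1+\dots+P_m$ for models $P_k$, then $\rho(Z;P)\le\sum_k\rho(Y;P_k)$.*

**Proof.** For $u>0$,

$$
\int_0^\infty\min\{Q(Y>y),u\}\,dy=\inf_{d\ge0}\Big\{ud+\int(Y-d)_+\,dQ\Big\},
$$

and the same identity holds for $(Z,P)$. Extend a distortion $g$ by the value 1 on $[1,\infty)$. Its dyadic linear interpolants increase to $g$ and are positive combinations of the functions $\min\{\cdot,u\}$. Hence $\rho_g(Z;P)\le\int_0^\infty g(Q(Y>y))\,dy$. Now use $g(Cs)\le Cg(s)$ for (i) and the subadditivity of $g$ for (ii), and take the supremum over $g$. $\square$

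The next lemma is a version of the alternative of Fan, Glicksberg, and Hoffman (1957).

**Lemma 2.2.** *Let $K$ be non-empty, compact and convex. Let $h_\kappa:K\to(-\infty,\infty]$ be a family of convex, lower semicontinuous functions. If $\inf_K\sum_{\kappa\in I}w_\kappa h_\kappa\le0$ for every finite $I$ and all weights $w_\kappa>0$, then some $x\in K$ satisfies $h_\kappa(x)\le0$ for every $\kappa$.*

**Proof.** Otherwise, compactness gives a finite $I$ and $\varepsilon>0$ with $\max_{\kappa\in I}h_\kappa>\varepsilon$ on $K$. The set of $z\in\mathbb R^I$ that dominate $(h_\kappa(x))_{\kappa\in I}$ for some $x$ is convex, non-empty by hypothesis, and disjoint from $(-\infty,\varepsilon)^I$. Separation gives a probability vector $w$ with $w\cdot z\ge\varepsilon$ on this set. The $h_\kappa$ are bounded below, so adding a small positive constant to each weight gives $\sum_{\kappa\in I}w_\kappa h_\kappa\ge\varepsilon/2$ on $K$. This is a contradiction. $\square$

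## 3. Comonotone improvement under several models

### 3.1. A necessary and sufficient condition

The classical statement cannot hold under two different models. If $P_1(B)<P_2(B)$, split the constant loss 1 as $(\mathbb I_B,\mathbb I_{B^c})$. When agent $i$ uses $P_i$, the expected shares add up to less than 1, whereas every comonotone split gives exactly 1. The original shares must therefore be evaluated under larger measures. We show that side bets of this kind are the only obstruction.

Give agent $i$ an arbitrary set $\mathcal D_i$ of pairs $(P,Q)$ of finite measures. Here $P$ evaluates the new share and $Q$ is its comparison measure for the old share.

**Definition 3.1.** A rule $f\in\mathcal C_n^{co}$ *improves* an allocation $Y$ of $X$ if $(f_i(X),P)\preceq(Y_i,Q)$ for all $i$ and all $(P,Q)\in\mathcal D_i$.

An event $A$ is *poolable* if, for every measurable partition $A_1,\dots,A_n$ of $A$ (empty cells allowed), there is a probability vector $\beta$ such that

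$$
\beta_iP(A)\le Q(A_i)\qquad\text{for all }i\text{ and all }(P,Q)\in\mathcal D_i. \tag{3.1}
$$

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(i) If $\{X>t\}$ is poolable for every $t\ge0$, then every allocation of $X$ is improved by some $f\in\mathcal C_n^{co}$.*

*(ii) If every allocation of $\mathbb I_A$ is improved by some $f\in\mathcal C^{co}_n$, then $A$ is poolable.*

*Hence every allocation of every loss has a comonotone improvement if and only if every event is poolable.*

**Proof.** For (ii), improve $(\mathbb I_{A_1},\dots,\mathbb I_{A_n})$ and take $\beta_i=f_i(1)$ and $\phi(y)=y$. We prove (i) in four steps.

*Step 1: reduction to one inequality.* Consider the functions

$$
f\mapsto\int(f_i(X)-d)_+\,dP-\int(Y_i-d)_+\,dQ,\qquad (P,Q)\in\mathcal D_i,\ d\ge0,
$$

for which the last integral is finite. They are convex, and lower semicontinuous by Fatou's lemma. We apply Lemma 2.2.

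Fix finitely many of them, indexed by $\kappa$, with weights $w_\kappa>0$. Let $I_i$ collect the indices belonging to agent $i$, and put $\phi_\kappa(y)=w_\kappa(y-d_\kappa)_+$. It suffices to find, for each $\delta>0$, a rule $f$ with

$$
\sum_i\sum_{\kappa\in I_i}\int\phi_\kappa(f_i(X))\,dP_\kappa\le\sum_i\sum_{\kappa\in I_i}\int\phi_\kappa(Y_i+\delta)\,dQ_\kappa. \tag{3.2}
$$

Indeed, removing $\delta$ changes the right-hand side by at most $\delta\sum_\kappa w_\kappa Q_\kappa(\Omega)$.

*Step 2: an auction of layers.* For integers $u\ge0$, define

$$
\Delta_\kappa(u)=\phi_\kappa((u+1)\delta)-\phi_\kappa(u\delta),\qquad
\mu_i^u=\sum_{\kappa\in I_i}\Delta_\kappa(u)P_\kappa,\qquad
q_i^u=\sum_{\kappa\in I_i}\Delta_\kappa(u)q_\kappa,
$$

where $q_\kappa$ is a finite, non-negative density of $Q_\kappa$ with respect to $\nu=\sum_\kappa Q_\kappa$. By convexity, $q_i^u(\omega)$ is non-decreasing in $u$ for every $\omega$.

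Let $A^k=\{X>k\delta\}$. For $k=0,1,\dots$, let $u_i(k)$ be the number of layers that agent $i$ holds before step $k$, starting from $u_i(0)=0$. Give the layer $[k\delta,(k+1)\delta]$ to an agent that minimises $\mu_i^{u_i(k)}(A^k)$. Set $f_i(k\delta)=\delta u_i(k)$ and interpolate linearly. Since $\sum_iu_i(k)=k$, we have $f\in\mathcal C^{co}_n$.

Put $N=\lceil X/\delta\rceil$, so that $k<N$ exactly on $A^k$. Using $f_i(X)\le\delta u_i(N)$ and telescoping, the left-hand side of (3.2) is at most

$$
\sum_{k\ge0}\min_i\mu_i^{u_i(k)}(A^k). \tag{3.3}
$$

*Step 3: changing measures.* Fix $k$. Partition $A^k$ into sets $A^k_i$ on which $q_i^{u_i(k)}$ is the smallest of the $n$ densities, and take $\beta$ from (3.1). Multiplying (3.1) by $\Delta_\kappa(u_i(k))$ and summing gives

$$
\min_i\mu_i^{u_i(k)}(A^k)\le\sum_i\beta_i\,\mu_i^{u_i(k)}(A^k)\le\sum_i\int_{A_i^k}q_i^{u_i(k)}\,d\nu=\int_{A^k}\min_iq_i^{u_i(k)}\,d\nu.
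$$

Thus (3.3) is at most $\int\sum_{k<N}\min_iq_i^{u_i(k)}\,d\nu$.

*Step 4: a comparison in each state.* Fix $\omega$ and put $N_i=\lceil Y_i/\delta\rceil$. Since $\sum_iY_i\ge X$, we have $\sum_iN_i\ge N$. Sort the pairs $(i,u)$ with $0\le u<N_i$ by the value of $q_i^u$, obtaining values $z_0\le z_1\le\cdots$.

Let $k<N$. Exactly $k$ pairs of any kind satisfy $u<u_i(k)$. One of the first $k+1$ pairs in the list therefore has $u\ge u_i(k)$, and for that pair $q_i^{u_i(k)}\le q_i^u\le z_k$. Consequently,

$$
\sum_{k<N}\min_iq_i^{u_i(k)}\le\sum_{k<N}z_k\le\sum_i\sum_{u<N_i}q_i^u=\sum_i\sum_{\kappa\in I_i}\phi_\kappa(\delta N_i)\,q_\kappa.
$$

Integrating and using $\delta N_i\le Y_i+\delta$ proves (3.2). $\square$

**Remark 3.1.** If every $\mathcal D_i$ is $\{(P,P)\}$, take $\beta_i=P(A_i\mid A)$; null events are trivially poolable. When $X$ is integrable, the inequalities between the means must be equalities, because both allocations add up to $X$. We thus recover the classical convex order improvement for non-negative shares.

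### 3.2. Finitely many models

Let $L$ be a non-negative $m\times m$ matrix. Call $L$ *$n$-admissible* if, on every measurable space and for all models $P_1,\dots,P_m$, every allocation of every loss among $n$ agents admits $f\in\mathcal C_n^{co}$ with

$$
(f_i(X),P_j)\preceq\Big(Y_i,\ \sum_kL_{jk}P_k\Big)\qquad\text{for all }i,j.
$$

A *cycle* of length $\ell\ge1$ is a sequence of distinct indices $k_1,\dots,k_\ell$, with subscripts read modulo $\ell$.

**Theorem 3.2.** *A non-negative matrix $L$ is $n$-admissible if and only if every cycle of length $\ell\le n$ satisfies*

$$
L_{k_1k_2}L_{k_2k_3}\cdots L_{k_\ell k_1}\ge\ell^{-\ell}. \tag{3.4}
$$

**Proof.** We first note that (3.4) is equivalent to

$$
\sum_{a=1}^\ell L_{k_ak_{a+1}}\frac{z_{a+1}}{z_a}\ge1\qquad\text{for all }z\in(0,1]^\ell. \tag{3.5}
$$

By the arithmetic-geometric mean inequality, the sum is at least $\ell(\prod_aL_{k_ak_{a+1}})^{1/\ell}$. If all entries on the cycle are positive, a suitable $z$ makes the terms equal and attains this bound. In general, increasing the entries slightly shows that the bound is the infimum.

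*Sufficiency.* Fix an event $A$ with a partition $A_1,\dots,A_n$, and put $s_k=P_k(A)$. We may assume that some $s_k$ is positive. Define

$$
\tau_i=\min_{j:\,s_j>0}\frac1{s_j}\sum_kL_{jk}P_k(A_i).
$$

Choose a minimiser $j(i)$ and let $J=\{j(1),\dots,j(n)\}$. For $k\in J$, let $\pi(k)$ minimise $L_{jk}/s_j$ over $j\in J$. Then

$$
\sum_i\tau_i\ge\sum_{k\in J}\sum_iP_k(A_i)\frac{L_{\pi(k)k}}{s_{\pi(k)}}=\sum_{k\in J}L_{\pi(k)k}\frac{s_k}{s_{\pi(k)}}.
$$

The map $\pi:J\to J$ has a cycle, of length at most $n$. By (3.5), the terms on this cycle add up to at least 1. Hence $\beta_i=\tau_i/\sum_l\tau_l$ satisfies (3.1), and Theorem 3.1 applies.

*Necessity.* Fix a cycle of length $\ell\le n$ and $z\in(0,1]^\ell$. Let $A=\{1,\dots,\ell\}$ and $\Omega=A\cup\{*\}$. Model $k_{a+1}$ puts mass $z_{a+1}$ on the point $a$, and all remaining mass of all models is placed on $*$. Take $A_a=\{a\}$ for $a\le\ell$ and $A_i=\emptyset$ otherwise.

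By Theorem 3.1(ii), some probability vector satisfies (3.1). It has $\beta_i=0$ for $i>\ell$, and $\beta_az_a\le L_{k_ak_{a+1}}z_{a+1}$ for $a\le\ell$. Dividing by $z_a$ and summing gives (3.5). $\square$

**Corollary 3.1.** *Every allocation has a comonotone counterpart satisfying (1.1). For $m\ge2$, no constant below $1/2$ has this property for all models.*

**Proof.** Take $L_{jj}=1$ and $L_{jk}=1/2$ for $j\neq k$. Then (3.4) holds because $2^{-\ell}\ge\ell^{-\ell}$ for $\ell\ge2$. A smaller constant fails on a cycle of length 2. $\square$

**Example 3.1.** Let $m=3$ and $L_{12}=L_{23}=L_{31}=1/4$, with all other entries equal to 1. This matrix is admissible for two agents. It is not admissible for three, since $1/64<1/27$.

## 4. The price of excluding moral hazard

We now turn to worst-case risk over a common uncertainty set. Asimit et al. (2017) use a finite set of models, while Zhu and Fukushima (2009) use its convex hull. The two choices lead to different prices.

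**Theorem 4.1.** *For $n\ge2$ agents, the price of comonotonicity is as follows.*

| Uncertainty set | Distortion risk measures | Coherent risk measures |
|---|---|---|
| At most $m$ models | $m$ | $m$ |
| Convex hull of at most $m$ models | $(\min\{m,n\}+1)/2$ | $(m+1)/2$ |
| Arbitrary convex set | $(n+1)/2$ | $\infty$ |

*Each finite entry $C$ holds agent by agent: every allocation $Y$ admits $f\in\mathcal C^{co}_n$ with $\bar\rho_i(f_i(X))\le C\bar\rho_i(Y_i)$ for all $i$. All entries are approached by losses with finitely many values and shares that are functions of the loss.*

The agents need not accept equal factors. Call $(C_1,\dots,C_n)\in(0,\infty)^n$ *guaranteed* if, for every convex $\mathcal S$, all distortion risk measures and every allocation $Y$, some $f\in\mathcal C_n^{co}$ satisfies $\bar\rho_i(f_i(X))\le C_i\bar\rho_i(Y_i)$ for all $i$.

**Theorem 4.2.** *A vector $(C_1,\dots,C_n)$ is guaranteed if and only if there is a non-negative $n\times n$ matrix $L$ satisfying (3.4) for all cycles, with $\sum_kL_{ik}\le C_i$ for all $i$. For two agents, this means*

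$$
C_1,C_2>1\qquad\text{and}\qquad(C_1-1)(C_2-1)\ge\tfrac14.
$$

A premium loading multiplies one agent's risk measure by a constant, so it does not affect the agent-by-agent bounds. In particular, on a convex uncertainty set with distortion risk measures, any insurance contract can be made comonotone while the buyer's worst-case retained risk and the worst-case premium each grow by at most one half.

### 4.1. Upper bounds

Take $f$ from Corollary 3.1. The comparison measure for $P_j$ is at most $\sum_kP_k$, so Lemma 2.1(ii) gives the factor $m$ for the finite set.

For $P$ in the convex hull, averaging (1.1) gives

$$
(f_i(X),P)\preceq\Big(Y_i,\ \frac{m+1}2P'\Big),\qquad P'=\frac{P+\sum_kP_k}{m+1}.
$$

Since $P'$ lies in the hull, Lemma 2.1(i) gives the factor $(m+1)/2$. In both cases, one rule serves all coherent risk measures.

We next prove sufficiency in Theorem 4.2. Apply Lemma 2.2 to the functions

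$$
f\mapsto\rho_i(f_i(X);P)-C_i\bar\rho_i(Y_i),\qquad P\in\mathcal S,
$$

omitting agents with $\bar\rho_i(Y_i)=\infty$. Given a finite positive combination, let $W_i$ be the total weight of agent $i$. Let $P_i\in\mathcal S$ be the weighted average of that agent's models, chosen arbitrarily if $W_i=0$. By concavity in the model, the combination is at most

$$
\sum_{i:\,W_i>0}W_i\big\{\rho_i(f_i(X);P_i)-C_i\bar\rho_i(Y_i)\big\}. \tag{4.1}
$$

Apply Theorem 3.2 to $P_1,\dots,P_n$. The measure $\sum_kL_{ik}P_k$ is a member of $\mathcal S$ multiplied by a number in $[1,C_i]$. By Lemma 2.1(i), the resulting $f$ makes every term of (4.1) non-positive, as required.

The matrix of Corollary 3.1 has row sums $(n+1)/2$. This gives the remaining upper bounds in Theorem 4.1.

### 4.2. Lower bounds

The lower bounds place several side bets inside one loss, at widely separated scales.

Consider finitely many *rounds* $r=1,\dots,N$. Round $r$ specifies vectors $p^r_1,\dots,p^r_n\in[0,\infty)^m$, with sum $s^r$. A *profile* $G=(G^1,\dots,G^N)$ consists of bounded, Lipschitz, concave, non-decreasing functions on $[0,\infty)$ that vanish at zero. For a probability vector $\lambda$, write $P_\lambda=\sum_k\lambda_kP_k$.

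**Lemma 4.1.** *Fix the rounds, finitely many profiles and $\varepsilon>0$. There exist models $P_1,\dots,P_m$, a finitely valued loss $X$, an allocation $Y$ consisting of functions of $X$, and a distortion risk measure $\rho_G$ for each profile, such that*

$$
\rho_G(Y_i;P_\lambda)\le\sum_rG^r(\lambda\cdot p_i^r)+\varepsilon \tag{4.2}
$$

*for all $G,i,\lambda$. Moreover, each $f\in\mathcal C^{co}_n$ determines probability vectors $\beta^1,\dots,\beta^N$ such that, for all $G,i,\lambda$,*

$$
\rho_G(f_i(X);P_\lambda)\ge\sum_r\beta_i^rG^r(\lambda\cdot s^r)-\varepsilon. \tag{4.3}
$$

**Proof.** Let $T$ be large. Let $X$ be the identity on the set consisting of 0 and the distinct points $x_{ri}=T^r+i$. Under $P_k$, give $x_{ri}$ the mass $T^{-2r}(p_i^r)_k$ and put the rest on 0. Agent $i$ bears the whole loss at $x_{1i},\dots,x_{Ni}$ and nothing elsewhere. Define

$$
g_0(u)=\sum_rT^{-r}G^r(T^{2r}u),\qquad g(u)=g_0(u)+(1-g_0(1))u.
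$$

Since $g_0(1)=O(1/T)$, the function $g$ is a concave distortion for large $T$. Set $\rho_G=\rho_g$. Uniformly for bounded $u$,

$$
T^rg(T^{-2r}u)=G^r(u)+O(1/T). \tag{4.4}
$$

Here the terms with index above $r$ are controlled by boundedness, those with index below $r$ by the Lipschitz property, and the linear term is $O(T^{-r})$.

Subadditivity gives $\rho_G(Y_i;P_\lambda)\le\sum_rx_{ri}\,g(T^{-2r}\lambda\cdot p_i^r)$, so (4.4) implies (4.2).

Let $\beta_i^r$ be the average of $f_i'$ over $[T^{r-1},T^r]$. On this interval, $P_\lambda(X>t)\ge T^{-2r}\lambda\cdot s^r$. Now (2.1) and (4.4) imply (4.3). $\square$

Below, $\mathbf e_k$ denotes the $k$th unit vector and $\mathbf 1$ the vector of ones. We first choose a small $\eta\in(0,1)$ and then a small $\varepsilon$.

*Distortion risk measures on a convex set.* Let $m=n$ and let $\mathcal S$ be the convex hull. Each round is given by a cycle $k_1,\dots,k_\ell$, a vector $z\in(0,1]^\ell$ and a weight $w>0$. In this round:

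- agent $k_a$ has $p_{k_a}=z_{a+1}\mathbf e_{k_{a+1}}+\eta\mathbf 1$ and profile function $w\min\{u,1\}/z_a$;
- every other agent has $p_i=0$ and profile function $w\min\{u/\eta,1\}$.

Let $W$ be the total weight. Let $M_{ik}$ be the sum of $wz_{a+1}/z_a$ over all rounds and positions with $(k_a,k_{a+1})=(i,k)$. In every round, agent $i$'s function evaluated at $s_i$ is at least $w$. Using (4.3) with $\lambda=\mathbf e_i$, we obtain

$$
\bar\rho_i(Y_i)\le\max_kM_{ik}+O(\eta)+\varepsilon,\qquad V^{co}\ge W-n\varepsilon. \tag{4.5}
$$

Take one round for each single agent and each unordered pair, with $w=1$ and $z=\mathbf 1$. Then every $M_{ik}$ equals 1 and $W=n(n+1)/2$. Hence $V^{co}/V$ approaches $(n+1)/2$.

For necessity in Theorem 4.2, let $K$ be the set of non-negative matrices whose $i$th row sum is at most $C_i$ for all $i$. Suppose that none of them satisfies all the inequalities (3.5). By Lemma 2.2, there are finitely many weighted pairs of a cycle and a vector $z$ such that

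$$
W>\max_{L\in K}\sum_{i,k}L_{ik}M_{ik}=\sum_iC_i\max_kM_{ik}.
$$

Use these as rounds. By (4.5), $V^{co}>\sum_iC_i\bar\rho_i(Y_i)$ for small $\eta$ and $\varepsilon$, so the vector is not guaranteed. For two agents, (3.4) reads $L_{11},L_{22}\ge1$ and $L_{12}L_{21}\ge1/4$. This completes the proof of Theorem 4.2.

*Coherent risk measures on a convex hull.* Let $n=2$. For each ordered pair $k\ne l$, take a round labelled $(k,l)$ with $(p_1,p_2)=(\mathbf e_l,\mathbf e_k)$. For each $k$, take two rounds labelled $(k,k)$, with $(p_1,p_2)=(\mathbf e_k,0)$ and $(0,\mathbf e_k)$. There are $m(m+1)$ rounds.

Use $2m$ profiles $G_{i,j}$. In a round labelled $(k,l)$, the profiles $G_{1,k}$ and $G_{2,l}$ equal $\min\{u,1\}$ and all others vanish. Put $\rho_i=\max_j\rho_{G_{i,j}}$.

By (4.2), $\bar\rho_i(Y_i)\le\sum_k\lambda_k+\varepsilon=1+\varepsilon$. By (4.3),

$$
\sum_i\bar\rho_i(f_i(X))\ge\frac1m\sum_{i,j}\rho_{G_{i,j}}(f_i(X);P_j)\ge m+1-2\varepsilon,
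$$

since each round contributes $\beta_1^r+\beta_2^r=1$ to the double sum. The ratio approaches $(m+1)/2$. As $m$ is arbitrary, this also gives the infinite entry.

*Distortion risk measures on a finite set.* Let $n=2$ and take $m$ rounds, with

$$
p_1^r=\mathbf e_r,\qquad p_2^r=\eta\mathbf e_m,\qquad G_1^r(u)=\min\{u/\eta,1\},\qquad G_2^r(u)=m\min\{u,1\}.
$$

Applying (4.2) to each of the $m$ models gives $V\le1+m^2\eta+2\varepsilon$.

Under a comonotone rule, agent 1 has risk at least $\sum_r\beta_1^r-\varepsilon$ under $P_m$. Agent 2 has risk at least $m\beta_2^r-\varepsilon$ under $P_r$, and so has worst-case risk at least $\sum_r\beta_2^r-\varepsilon$. Hence $V^{co}\ge m-2\varepsilon$, and the ratio approaches $m$.

Finally, any example extends to more agents by adding copies of agent 1 with zero initial share. By subadditivity, this does not reduce $V^{co}$. The first construction, with $\min\{m,n\}$ agents and models, therefore gives the remaining entry; the case $m=1$ is trivial. Theorem 4.1 is proved. $\square$

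### 4.3. Models with bounded likelihood ratios

Theorem 3.1 also takes advantage of models that are close to each other.

**Proposition 4.1.** *Let $\gamma>1$. Consider two agents with distortion risk measures, and convex uncertainty sets in which $P\le\gamma P'$ for all members $P,P'$. The price of comonotonicity of this class is $(3\gamma+1)/(2\gamma+2)$, and the bound holds agent by agent.*

**Proof.** Put $a=\gamma/(\gamma+1)$ and $b=1-a$, so that the claimed price is $a+1/2$. For $P_1,P_2\in\mathcal S$, the measures

$$
U=\frac{aP_1-bP_2}{a-b},\qquad U'=\frac{aP_2-bP_1}{a-b}
$$

are non-negative, with $P_1=aU+bU'$ and $P_2=bU+aU'$. Let $\mathcal D_i=\{(P_i,Q_i)\}$, where

$$
Q_1=aU+\tfrac12U'=(1-\tfrac b2)P_1+\tfrac a2P_2,\qquad Q_2=\tfrac12U+aU'=\tfrac a2P_1+(1-\tfrac b2)P_2.
$$

Each $Q_i$ is $a+1/2$ times a member of $\mathcal S$. By the argument leading to (4.1), it suffices to show that every event $A$ is poolable.

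Put $u=U(A)$, $v=U'(A)$ and $s_i=P_i(A)$. By symmetry, and ignoring null events, we may assume that $u\ge v$ and $u>0$. Then $s_1\ge s_2>0$, and every partition satisfies

$$
\frac{Q_1(A_1)}{s_1}+\frac{Q_2(A_2)}{s_2}\ge\min\Big\{\frac{au+v/2}{s_1},\ \frac u{2s_2}+\frac v{2s_1}\Big\}.
$$

The first term is at least 1 because $b\le1/2$. The second is at least 1 because $us_1+vs_2-2s_1s_2=a(a-b)(u-v)^2$. Thus $A$ is poolable.

For sharpness, apply Lemma 4.1 with two models and three rounds, writing $h(u)=\min\{u,1\}$:

| Round | $p_1$ | $p_2$ | $G_1$ | $G_2$ |
|---|---|---|---|---|
| 1 | $(a,b)$ | $0$ | $h$ | $\gamma h$ |
| 2 | $0$ | $(b,a)$ | $\gamma h$ | $h$ |
| 3 | $(b,a)$ | $(a,b)$ | $h$ | $h$ |

For large $T$, the two models, and hence their mixtures, satisfy the likelihood ratio bound. Inequality (4.2) gives $V\le2+2\varepsilon$. Evaluating agent $i$ under $P_i$ in (4.3) gives $V^{co}\ge2a+1-2\varepsilon$. $\square$

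## 5. CVaR robust optimisation

For the main problem of Asimit et al. (2017), the price does not grow with the number of models, even without convexity. Fix $\alpha\in(0,1)$ and a loading $\theta\ge0$, and write $\bar\alpha=1-\alpha$. Recall that

$$
\mathrm{CVaR}_\alpha(Z;P)=\min_t\{t+\mathbf E_P(Z-t)_+/\bar\alpha\},
$$

with the minimum attained at the $\alpha$-quantile of $Z$ (Rockafellar & Uryasev, 2000).

Let $\overline{\mathrm{CVaR}}_\alpha$ and $\overline{\mathbf E}$ denote suprema over an arbitrary set $\mathcal S$. Apart from fixed costs, the buyer minimises

$$
J(R)=\overline{\mathrm{CVaR}}_\alpha(X-R)+(1+\theta)\overline{\mathbf E}R,
$$

possibly subject to a cap on the second term. Define

$$
\zeta=\min\{1,\theta\bar\alpha/\alpha\},\qquad\Gamma=\frac1{1-\alpha\zeta(1-\zeta)}\le\frac4{4-\alpha}<\frac43.
$$

**Theorem 5.1.** *Let $0\le R\le X$ and $J(R)<\infty$. Put $a=\overline{\mathrm{CVaR}}_\alpha(X-R)$ and $b=\overline{\mathbf E}R$. Consider the comonotone contracts $R_c=c(X-\alpha a)_+$ with $c\in[0,1]$.*

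*(i) For $c=(1-\zeta)\Gamma$, we have $J(R_c)\le\Gamma J(R)$.*

*(ii) The constant $\Gamma$ cannot be reduced, even for two models and with all comonotone contracts allowed.*

*(iii) For $c=b/(b+\bar\alpha a)$, with $0/0=0$, we have $\overline{\mathbf E}R_c\le b$ and $\overline{\mathrm{CVaR}}_\alpha(X-R_c)\le(1+\alpha)a$. In particular, any premium cap is preserved.*

**Proof.** Fix $P\in\mathcal S$ and let $t$ be the $\alpha$-quantile of $Z=X-R$. Then $0\le t\le a$ and $\mathbf E_P(Z-t)_+\le\bar\alpha(a-t)$. Hence

$$
\mathbf E_P(Z-\alpha a)_+\le(t-\alpha a)_++\bar\alpha(a-t)\le\bar\alpha a,
$$

because the middle expression is convex in $t$ and equals $\bar\alpha a$ at both endpoints. It follows that $\mathbf E_P(X-\alpha a)_+\le b+\bar\alpha a$.

Subadditivity gives $\mathrm{CVaR}_\alpha(X;P)\le a+b/\bar\alpha$. Since $X-R_c=(1-c)X+c\min\{X,\alpha a\}$, we obtain

$$
\overline{\mathbf E}R_c\le c(b+\bar\alpha a),\qquad\overline{\mathrm{CVaR}}_\alpha(X-R_c)\le(1-c)(a+b/\bar\alpha)+c\alpha a. \tag{5.1}
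$$

Substituting the value of $c$ in (iii) proves that part.

For (i), put $\tau=(1+\theta)\bar\alpha$. If $\zeta=1$, then $c=0$ and $\tau\ge1$, so the claim follows from (5.1). Otherwise $\tau=1-\alpha(1-\zeta)$ and $1-c=\Gamma\zeta\tau\ge0$. Then (5.1) gives

$$
J(R_c)\le a(1+c\alpha\zeta)+(1+\theta)b\Big(c+\frac{1-c}\tau\Big)=\Gamma J(R).
$$

For (ii), only $0<\zeta<1$ needs attention. Put $a=1-\zeta$ and $b=\bar\alpha\zeta$, and let $T\ge1$.

- Under $P_1$, the loss is $a+T$ with probability $b/T$, and $a$ otherwise.
- Under $P_2$, it is $a+T+1$ with probability $\bar\alpha/(a+T+1)$, and 0 otherwise.

Let $R$ pay 0 at $0$ and at $a$, pay $T$ at $a+T$, and pay the fraction $\zeta$ of the loss at $a+T+1$. Under both models, the retained CVaR is $a$ and the expected indemnity is $b$. Thus $J(R)=1/\Gamma$.

A comonotone contract $R'$ pays some $z\in[0,a]$ at $a$, pays $z+cT$ at $a+T$ for some $c\in[0,1]$, and pays at least $cT$ at $a+T+1$. Therefore

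$$
\begin{aligned}
J(R')&\ge\mathrm{CVaR}_\alpha(X-R';P_1)+\mathbf E_{P_1}R'+\theta\,\mathbf E_{P_2}R'\\
&\ge\big(a-z+(1-c)\zeta\big)+(z+c\bar\alpha\zeta)+c\alpha\zeta\frac T{T+2}\ \ge\ 1-\frac2{T+2}.
\end{aligned}
$$

Letting $T\to\infty$ completes the proof. $\square$

## 6. Numerical illustration

The following figures are evaluations of the formulae above.

Asimit et al. (2017) experiment with $\alpha=0.75$ and $\theta=0.25$, for which $\Gamma=192/181$. Without a premium cap, excluding moral hazard therefore costs at most 6.1%, whatever the models. Their experiments do impose a cap, and the applicable guarantee is then the factor 1.75 of Theorem 5.1(iii).

For two agents with general distortion risk measures on a convex set, Proposition 4.1 gives the prices 1.024, 1.100 and 1.167 for $\gamma=1.1$, $1.5$ and $2$. With no likelihood ratio bound, Theorem 4.2 shows that allowing the premium to rise by 25% guarantees the buyer a factor of 2, and no smaller factor.

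When $\Omega$ and the sets $\mathcal D_i$ are finite, the improvement in Theorem 3.1 can be found by linear programming. It suffices to impose the stop-loss inequalities at $d=0$ and at the values of $Y_i$. Between these points the right-hand side is affine and the left-hand side is convex in $d$, and beyond them both vanish.

## 7. Conclusions

For non-negative shares, comonotone improvement under several models has an exact criterion, which involves only the expected shares of zero-one losses. For comparison measures generated by a matrix, the criterion becomes a condition on cycle products. The same condition determines which guarantees can be given to agents with distortion risk measures on convex uncertainty sets.

The choice of uncertainty set matters. A buyer and a seller with distortion risk measures can lose a factor of $m$ on a set of $m$ models, but at most $3/2$ on its convex hull.

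The results rely on risk aversion and do not cover Value-at-Risk. The sharp constants are worst cases over classes of problems, approached by losses with widely separated scales, so a particular portfolio may lose much less.
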